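# A Short Proof of the Convergence of CART under Sufficient Impurity Decrease

Claude

*Autonomous unpublished manuscript*

**Abstract.** CART grows a regression tree by greedy, data-dependent splits. Mazumder and Wang [8] bounded its prediction error under the sufficient impurity decrease (SID) condition by comparing empirical and population impurity decreases on every cell. We give a short, self-contained proof that needs no concentration bound on individual cells. Each level of CART solves a least squares problem exactly, and SID says that this problem has a good feasible point. The only probabilistic tools are Markov's inequality and the union bound. The resulting bound is also stronger: it has no slack parameter, needs no bounds on the design density, and saves two logarithmic factors in the rate.

## 1 Introduction

Regression trees fitted by CART [4] are used both as predictors and as the building blocks of random forests and boosting. Their analysis is complicated by the fact that one sample determines both the cells and the values predicted on them.

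We work with the regression model

$$y_i=f^*(x_i)+\epsilon_i,\qquad i\in[n],$$

where the $x_i$ are drawn from a distribution $\mu$ on $[0,1]^p$ and the noise is centered and bounded. Let $\widehat f^{(d)}$ be the CART estimator of depth $d$. The quantity to be bounded is $\|\widehat f^{(d)}-f^*\|_{L^2(\mu)}^2$.

The SID condition [5] asks that on every rectangle, one split can remove a fraction $\lambda$ of the variance of $f^*$. With infinite data, the squared error would therefore be multiplied by at most $1-\lambda$ at each level. Existing finite-sample proofs show that each split chosen by CART is nearly as good as the best population split. This takes uniform control of sample means and impurity decreases, including on cells that contain almost no data. Two questions arise:

- Can the error bound be proved without controlling individual cells?
- Are its slack parameter and extra logarithmic factors only a cost of that method?

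The answer to both is yes. After reviewing earlier work and the algorithm, we state the bound in Section 2 and prove it in full in Section 3. Appendix A compares the statement and the proof with those of [8].

### 1.1 Related literature

Scornet et al. [9] proved consistency of forests built from CART splits in additive models. Klusowski [6] and Klusowski and Tian [7] obtained rates by following the training error from level to level and then applying a generalization bound to the final tree. Syrgkanis and Zampetakis [10] analyzed greedy trees with binary features under a submodularity condition.

The SID condition, and its use to contract the bias at each level, are due to Chi et al. [5]. Blum et al. [3] studied a probabilistic version of the condition. Mazumder and Wang [8] sharpened the analysis of [5] for bounded noise, and their Theorem 2.3 is the result reproved here. More recently, Xu, Cai and Tan [11] strengthened the cellwise concentration inequalities of [8] and used them to derive pointwise rates for CART with early stopping.

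The closest precedent for our probabilistic step is the work of Xu, Ghosh and Tan [12] on globally optimal trees. Their Theorem 3.1 and Remark 3.3 give an oracle inequality for the unsquared $L^2$ error with leading constant one, proved by localized Rademacher complexity. Our Lemma 3.2 is an inequality of the same kind, stated for any pair of trees and proved directly for bounded noise.

The ingredients of that lemma are classical. Exponential moment bounds for differences of squared losses appear in Barron [1]. Comparing the points of a finite net in pairs follows the testing approach of Le Cam and Birgé; see [2]. Grids of thresholds are also used in [5, 8]. No result from any of these papers is assumed below.

### 1.2 Contributions

The main contribution is a simpler proof of the theorem of [8]. We treat a whole level of CART as one least squares fit and obtain the recursion

$$\|\widehat f^{(k)}-f^*\|_{L^2(\mu)}\le\sqrt{1-\lambda}\,\|\widehat f^{(k-1)}-f^*\|_{L^2(\mu)}+O\Big(U\sqrt{2^k\log(np/\delta)/n}\Big),$$

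where $U$ bounds the responses and $\delta$ is the failure probability. The recursion concerns the prediction error itself, so no bias–variance decomposition is needed.

The second contribution is the sharper bound that this recursion gives. For fixed $p$ and $\delta$, the factor $\log^3 n$ in the rate of [8] becomes $\log n$.

### 1.3 Basics of CART

Let $\mathcal A$ be the family of rectangles (products of intervals) in $[0,1]^p$. A feature $j\in[p]$ and a threshold $b\in[0,1]$ split $A\in\mathcal A$ into

$$A_L=\{v\in A: v_j\le b\},\qquad A_R=\{v\in A:v_j>b\}.$$

Define

$$\widehat V(A):=\min_{c\in\mathbb R}\frac1n\sum_{i:\,x_i\in A}(y_i-c)^2,\qquad \widehat\Delta(A,j,b):=\widehat V(A)-\widehat V(A_L)-\widehat V(A_R).$$

At depth $0$ the only leaf is $[0,1]^p$. To pass from depth $k-1$ to depth $k$, CART splits every leaf $A$ at a maximizer $(j,b)$ of $\widehat\Delta(A,j,b)$, with ties broken arbitrarily. On each leaf, $\widehat f^{(k)}$ is the average of the responses in that leaf. On a leaf without data it may take any value in $[-U,U]$, with $U$ as in Assumption 2.1.

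### 1.4 Notations

We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|=\|\cdot\|_{L^2(\mu)}$. The random vector $X$ has law $\mu$, and $X^{(j)}$ and $x_i^{(j)}$ denote $j$-th coordinates. Logarithms without a base are natural.

## 2 Error bound of CART under the SID condition

We make the following assumptions on the data.

**Assumption 2.1.**

(i) (Design) The pairs $(x_i,\epsilon_i)$ are i.i.d., $x_i\sim\mu$, and each $X^{(j)}$ has a continuous distribution function.

(ii) (Noise) $\mathbb E(\epsilon_i\mid x_i)=0$ and $|\epsilon_i|\le m$ for some $m>0$.

(iii) (Signal) $|f^*|\le M$ on $[0,1]^p$. We set $U:=M+m$.

These conditions follow from Assumption 2.1 of [8], which also requires independent noise and a density bounded above and below.

The population versions of $\widehat V$ and $\widehat\Delta$ are

$$V(A):=\min_{c\in\mathbb R}\int_A(f^*-c)^2\,d\mu,\qquad \Delta(A,j,b):=V(A)-V(A_L)-V(A_R).$$

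Thus $V(A)=\mathbb P(X\in A)\operatorname{Var}(f^*(X)\mid X\in A)$, and $V(A)=0$ when $\mu(A)=0$.

**Assumption 2.2.** (SID) For some $\lambda\in(0,1]$ and every $A\in\mathcal A$,

$$\sup_{j\in[p],\,b\in[0,1]}\Delta(A,j,b)\ge\lambda V(A).$$

Allowing all $b\in\mathbb R$, as in [8], gives the same supremum, since a threshold outside $[0,1]$ leaves one child empty just as $b=1$ does.

**Theorem 2.3.** *There is a universal constant $C$ with the following property. Let Assumptions 2.1 and 2.2 hold, and let $n\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $d\ge1$,*

$$\|\widehat f^{(d)}-f^*\|^2\le 2\operatorname{Var}(f^*(X))\,(1-\lambda)^d+C\,\frac{2^d\log(np/\delta)}{n}\,U^2.\tag{1}$$

Both bounds in the theorem of [8] follow from (1).

**Corollary 2.4.** *On the same event, for all $d\ge1$ and all $\alpha>0$,*

$$\|\widehat f^{(d)}-f^*\|^2\le 2\operatorname{Var}(f^*(X))\Big(1-\frac{\lambda}{(1+\alpha)^2}\Big)^d+C\,\frac{2^d\big(d\log(np)+\log(1/\delta)\big)}{\min\{\alpha,1\}\,n}\,U^2.\tag{2}$$

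*Moreover, let $\phi(\lambda):=\frac{-\log_2(1-\lambda)}{1-\log_2(1-\lambda)}$ and $d=\big\lceil\frac{\log_2 n}{1-\log_2(1-\lambda)}\big\rceil$, read as their limits $\phi=1$ and $d=1$ when $\lambda=1$. Then, for a universal constant $C'$,*

$$\|\widehat f^{(d)}-f^*\|^2\le C'U^2\,\frac{\log(np/\delta)}{n^{\phi(\lambda)}}\le 3C'U^2\,\frac{\log^2(n)\log(np)+\log(n)\log(1/\delta)}{n^{\phi(\lambda)}}.\tag{3}$$

*Proof.* Each term on the right of (2) is at least the corresponding term of (1).

For (3) with $\lambda<1$, the number $s=\log_2 n/(1-\log_2(1-\lambda))$ satisfies $(1-\lambda)^s=2^s/n=n^{-\phi(\lambda)}$. Hence $(1-\lambda)^d\le n^{-\phi(\lambda)}$ and $2^d/n\le2n^{-\phi(\lambda)}$. These two inequalities also hold for $\lambda=1$. Insert them in (1), and use $\operatorname{Var}(f^*(X))\le U^2$ and $\log n\ge\log2>3^{-1/2}$. ∎

In [8], inequality (2) is printed with $\alpha$ in place of $\min\{\alpha,1\}$. The two forms are identical for $\alpha\le1$, and they agree up to a constant on any bounded range of $\alpha$. The printed form is false as $\alpha\to\infty$, and (2) is the form that the argument of [8] supports. Appendix A gives the details.

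## 3 Proof of Theorem 2.3

Dividing $f^*$ and the responses by $U$ changes neither the splits nor $\lambda$. We therefore assume $U=1$, so that $|y_i|\le1$ and $|f^*|\le1$. For a function $g$, put

$$\rho(g):=\|g-f^*\|,\qquad S(g):=\sum_{i=1}^n(y_i-g(x_i))^2.$$

Let $\mathcal T_k$ be the set of functions given by complete binary trees of depth $k$. Each of the $2^k-1$ internal nodes carries a test "$v_j\le b$" with $j\in[p]$ and $b\in[0,1]$, and each of the $2^k$ leaves carries a value in $[-1,1]$. Empty cells are allowed, so $\widehat f^{(k)}\in\mathcal T_k$. Finally, set

$$N:=\lceil n^2p/\delta\rceil,\qquad r_k:=\sqrt{2^k\log(N)/n}.$$

### 3.1 Technical lemmas

The first lemma says that of two fixed functions, the one farther from $f^*$ is unlikely to fit the data as well as the other.

**Lemma 3.1.** *Let $g,h:[0,1]^p\to[-1,1]$ be fixed measurable functions with $\rho(g)\ge\rho(h)+s$ for some $s>0$. Then*

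$$\mathbb P\big(S(g)\le S(h)+4\big)\le2\exp(-ns^2/64).$$

*Proof.* Write $u=\rho(g)$, $w=\rho(h)$ and

$$Z_i:=(y_i-h(x_i))^2-(y_i-g(x_i))^2=\big(g(x_i)-h(x_i)\big)\big(2y_i-g(x_i)-h(x_i)\big).$$

The first expression gives $|Z_i|\le4$ and, because $\mathbb E(\epsilon_i\mid x_i)=0$, also $\mathbb EZ_i=w^2-u^2$. The second gives $\mathbb EZ_i^2\le16\|g-h\|^2\le16(u+w)^2$.

Take $\theta=\frac{u-w}{32(u+w)}\in(0,\frac1{32}]$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$\mathbb Ee^{\theta Z_i}\le1-\theta(u^2-w^2)+16\theta^2(u+w)^2=1-\frac{(u-w)^2}{64}\le e^{-s^2/64}.$$

The event in the lemma is $\{\sum_iZ_i\ge-4\}$. By Markov's inequality and independence, its probability is at most $e^{4\theta}e^{-ns^2/64}\le2e^{-ns^2/64}$. ∎

The second lemma makes the comparison uniform over trees. It is proved in Section 3.3.

**Lemma 3.2.** *With probability at least $1-\delta$, for all $k\ge0$ and all $g,h\in\mathcal T_k$,*

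$$S(g)\le S(h)\quad\Longrightarrow\quad\rho(g)\le\rho(h)+30r_k.$$

The coefficient of $\rho(h)$ is exactly one, so the lemma can be applied at every level without weakening the contraction.

### 3.2 Completing the proof of Theorem 2.3

Fix a sample in the event of Lemma 3.2, and let $k\ge1$. Let $\mathcal L$ be the set of leaves of $\widehat f^{(k-1)}$. Let $\mathcal H_k\subseteq\mathcal T_k$ consist of all trees obtained by splitting each $A\in\mathcal L$ once and giving the children arbitrary values in $[-1,1]$.

For $h\in\mathcal H_k$, both $S(h)$ and $\rho(h)^2$ are sums over $A\in\mathcal L$, and each summand depends only on the choices made in $A$. Both can therefore be minimized leaf by leaf.

*Empirical minimum.* Given the split $(j,b)$ of $A$, the smallest contribution of $A$ to $S(h)/n$ is $\widehat V(A)-\widehat\Delta(A,j,b)$. It is attained by the sample means of the children. CART uses these means and maximizes $\widehat\Delta$, so

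$$S(\widehat f^{(k)})\le S(h)\qquad\text{for all }h\in\mathcal H_k.\tag{4}$$

*Population minimum.* Given $(j,b)$, the smallest contribution of $A$ to $\rho(h)^2$ is $V(A)-\Delta(A,j,b)$. It is attained by the conditional means of $f^*$, which lie in $[-1,1]$. By SID,

$$\inf_{h\in\mathcal H_k}\rho(h)^2\le(1-\lambda)\sum_{A\in\mathcal L}V(A)\le(1-\lambda)\,\rho(\widehat f^{(k-1)})^2,\tag{5}$$

where the last step holds because $\widehat f^{(k-1)}$ is constant on each $A\in\mathcal L$.

Lemma 3.2 covers all pairs of trees at once, so it applies although $\mathcal H_k$ depends on the data. Together with (4) and (5), it gives

$$\rho(\widehat f^{(k)})\le\inf_{h\in\mathcal H_k}\rho(h)+30r_k\le\sqrt{1-\lambda}\;\rho(\widehat f^{(k-1)})+30r_k.\tag{6}$$

At depth $0$, the sample mean $\widehat f^{(0)}$ minimizes $S$ among constants. Comparing it with the constant $\mathbb Ef^*(X)$ gives $\rho(\widehat f^{(0)})\le\sigma+30r_0$, where $\sigma^2=\operatorname{Var}(f^*(X))$. Iterating (6) and using $r_k=2^{-(d-k)/2}r_d$, we get

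$$\rho(\widehat f^{(d)})\le(1-\lambda)^{d/2}\sigma+30\sum_{k=0}^dr_k\le(1-\lambda)^{d/2}\sigma+120r_d.$$

Hence $\rho(\widehat f^{(d)})^2\le2(1-\lambda)^d\sigma^2+2(120r_d)^2$. Since $N\le2n^2p/\delta\le(np/\delta)^3$, this is (1) with $C=6\cdot120^2$. ∎

### 3.3 Proof of Lemma 3.2

We round each tree to a grid fine enough to separate the sample points, and apply Lemma 3.1 to the finitely many rounded trees.

*The grid.* For each $j$, continuity of the distribution function gives points $0=q_{j,0}<\dots<q_{j,N}=1$ such that $X^{(j)}$ falls in each bin $(q_{j,l-1},q_{j,l}]$ with probability $1/N$. Let $\mathcal E_1$ be the event that, for every $j$, no two of $x_1^{(j)},\dots,x_n^{(j)}$ share a bin. Then

$$\mathbb P(\mathcal E_1^c)\le p\binom n2\frac1N\le\frac\delta2.$$

Call a tree a *grid tree* if each threshold on feature $j$ is one of the $q_{j,l}$ and each leaf value lies in $\{-1+2l/N:0\le l\le N\}$. Since $N\ge4p$, the number of grid trees in $\mathcal T_k$ is at most $\big(p(N+1)^2\big)^{2^k}\le N^{3\cdot2^k}$.

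Let $\mathcal E_2$ be the event that, for all $k\ge0$ and all grid trees $g',h'\in\mathcal T_k$,

$$S(g')\le S(h')+4\quad\Longrightarrow\quad\rho(g')\le\rho(h')+24r_k.$$

The grid is not random, so Lemma 3.1 with $s=24r_k$ and a union bound give

$$\mathbb P(\mathcal E_2^c)\le\sum_{k\ge0}N^{6\cdot2^k}\cdot2N^{-9\cdot2^k}\le\frac2{N^3-1}\le\frac1N\le\frac\delta2.$$

From now on, assume that $\mathcal E_1$ and $\mathcal E_2$ both hold.

*Rounding.* Let $g\in\mathcal T_k$. Consider one of its tests "$v_j\le b$", and choose $l$ with $q_{j,l-1}\le b\le q_{j,l}$. By $\mathcal E_1$, at least one of the intervals $(q_{j,l-1},b]$ and $(b,q_{j,l}]$ contains no $x_i^{(j)}$. Move $b$ across that interval to the grid point. The outcome of the test changes only on a set that has $\mu$-measure at most $1/N$ and contains no sample point.

Do this for every test, and round each leaf value to the nearest grid value. The result is a grid tree $g'$ with $|g-g'|\le1/N$ outside a set that has measure at most $2^k/N$ and contains no sample point. Since $|g-g'|\le2$ everywhere and $N\ge2n$,

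$$|S(g)-S(g')|\le\frac{4n}N\le2,\qquad\|g-g'\|\le\frac1N+2\sqrt{\frac{2^k}N}\le3r_k.\tag{7}$$

*Comparison.* Let $g,h\in\mathcal T_k$ satisfy $S(g)\le S(h)$, and let $g',h'$ be their roundings. By (7), $S(g')\le S(h')+4$. The event $\mathcal E_2$ and the triangle inequality then give

$$\rho(g)\le\rho(g')+3r_k\le\rho(h')+27r_k\le\rho(h)+30r_k.\qquad∎$$

## 4 Conclusion and discussions

The error bound for CART under SID rests on three facts. Each level minimizes the training error among one-level refinements. SID supplies refinements that contract the prediction error. Least squares comparisons between trees are reliable up to an additive error in norm. Only the last fact is probabilistic, and it involves neither CART nor SID.

The argument does not improve the exponent $\phi(\lambda)$, and the depth in (3) still depends on $\lambda$, as it does in [8]. It also gives no direct control of individual splits, so it does not replace the cellwise inequalities behind pointwise results such as those of [11].

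## Appendix A. Comparison with Theorem 2.3 of [8]

**The statements.** The hypotheses of [8] imply ours. In particular, their sample size condition forces $n\ge2$ at any depth $d\ge1$. The outer inequality in (3) is their second bound, here with a constant that does not depend on $\lambda$.

Their first bound is (2) with $\alpha$ in place of $\min\{\alpha,1\}$. The following example shows that this form cannot hold for every $\alpha>0$.

**Example A.1.** Let $p=d=1$, let $\mu$ be uniform, let $f^*\equiv0$, and let the $\epsilon_i$ be independent uniform signs. SID holds because $V\equiv0$. Take any odd $n$, as large as desired.

Some leaf contains an odd number of sample points, so its average response is nonzero. That leaf has positive length almost surely, and hence $\|\widehat f^{(1)}-f^*\|^2>0$ almost surely. But $\operatorname{Var}(f^*(X))=0$, so the printed bound tends to $0$ as $\alpha\to\infty$.

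The discrepancy arises at the end of the proof in [8]. There the error in the leaf values, whose bound does not involve $\alpha$, is absorbed into a term of order $1/\alpha$. Keeping it gives a factor of order $1+1/\alpha$, as in (2). Their choice $\alpha=1/d$, and hence their rate, is unaffected.

**The proofs.** Appendix A of [8] uses nine intermediate statements, together with Bernstein's inequality and a binomial tail bound. The table shows what replaces each part.

| Step in [8] | Here |
|---|---|
| Grid approximation, with occupancy bounds for boundary shells | Rounding that reroutes no sample point |
| Separate deviation bounds for large and small rectangles | Lemma 3.1 |
| Uniform bounds on cell means and on square roots of cell frequencies | Not needed |
| Two-sided comparison of $\Delta$ and $\widehat\Delta$ with slack $\alpha$ | Not needed |
| Bias recursion and a separate bound for the leaf values | The single recursion (6) |

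One could shorten the text of [8] by quoting the sharper cellwise inequalities of [11, Section 2.6]. Those inequalities rest on the empirical process results of [12], so that route moves the work elsewhere. Section 3 above contains the entire argument.
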